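# THE ORDER OF NEWTON'S METHOD WITH THE PANSU DIFFERENTIAL IN STRATIFIED NILPOTENT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a stratified nilpotent Lie group, identified with its Lie algebra $\mathscr N$, and let $f$ be a contact mapping of $N$. We study Newton's method near a regular zero of $f$ when the usual differential is replaced by the Pansu differential. On two-step groups, a Lipschitz condition with constant $L$ gives convergence of order $3/2$ on a Carnot–Carathéodory ball of radius $1/(9L)$, and this order is optimal. Smooth mappings do better. The best R-order valid for all smooth contact mappings of all two-step groups with $\dim[\mathscr N,\mathscr N]=\nu$ is $1.6956\ldots$ for $\nu=1$, $1.6439\ldots$ for $\nu=2$, and the golden ratio for $\nu\ge3$. We also determine the best R-order valid for all smooth contact mappings of all stratified groups of a given step.

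**Keywords.** Contact mapping; Newton's method; Nilpotent Lie group; Order of convergence; Pansu differential.

## 1. Introduction

Newton's method on Lie groups has been developed for eigenvalue problems by Mahony [1] and for implicit integration schemes by Owren and Welfert [2]. For a mapping $f$ from a Lie group to its Lie algebra, one step of the method of [2] is $x\mapsto x\exp(-\mathrm df_x^{-1}f(x))$. Theorems of Kantorovich and Smale type were proved in [3, 4]. Dali, Li and Wang [5] estimated the convergence ball on the Heisenberg group, and Dali and Guediri [6] did so on all simply connected two-step nilpotent groups. These works use the full differential, and the convergence is quadratic.

The groups of [6] carry dilations, and hence a derivative of their own, introduced by Pansu [7]. The Pansu differential $P_x$ approximates $f$ near $x$ by a group homomorphism. It exists for $C^1$ contact mappings, that is, mappings which preserve the horizontal distribution [8, 9]. Magnani [9] proved a mean value inequality and an inverse mapping theorem for it. Solving the approximate equation $f(x)\cdot P_x(x^{-1}y)=0$ for $y$ gives the step
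$$x\mapsto x\exp(-P_x^{-1}f(x)).$$
This step needs only horizontal derivatives, and the only matrix to be inverted has the size of the first layer of $\mathscr N$. It is natural to ask how fast this iteration converges. We know of no earlier study of it.

General principles give some lower bounds for smooth mappings of a group of step $s$. The Jacobian of the iteration at a regular zero is nilpotent, which gives R-superlinear convergence (see [10, Chapter 10]), of order at least $2^{1/s}$. The Taylor remainder, measured in the Carnot–Carathéodory distance, gives the order $1+1/s$. Neither value is the true one.

Our aim is to find the exact answer. For smooth contact mappings and regular zeros, the best order valid throughout each of the following classes of groups is the root $\lambda>1$ of the equation shown.

| Class of groups | Equation | Order |
|---|---|---|
| step 2, $\dim[\mathscr N,\mathscr N]=1$ | $\lambda^3=\lambda^2+2$ | $\mu_1\approx1.6956$ |
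| step 2, $\dim[\mathscr N,\mathscr N]=2$ | $\lambda^5=\lambda^4+\lambda^2+2$ | $\mu_2\approx1.6439$ |
| step 2, $\dim[\mathscr N,\mathscr N]=\nu\ge3$ | $\lambda^2=\lambda+1$ | $\lambda_2\approx1.6180$ |
| stratified, of step $s\ge2$ | $\lambda^{-\lfloor (s+1)/2\rfloor}+\lambda^{-\lceil (s+1)/2\rceil}=1$ | $\lambda_s$ |

Each value is attained by an explicit analytic mapping, from almost every nearby initial point. In step two, a Lipschitz condition alone guarantees exactly the order $3/2$.

The main point is that the contact equations force the critical quadratic term of the iteration to be a Lie bracket. In step two this bracket produces the error recursion of the secant method. When $[\mathscr N,\mathscr N]$ is small, skew-symmetry destroys that recursion and the method becomes faster.

Some of our tools are adapted from other subjects. The linearized contact equations belong to Tanaka's prolongation theory [11]. Giving different weights to the components of the error is familiar from the R-orders of coupled sequences [12] and from the monomial valuations of Favre and Jonsson [13]. The latter paper also shows, for dominant superattracting germs of $\mathbb C^2$, that most orbits converge at the rate given by the Taylor series. Lemma 2.3 is an auxiliary statement of the same kind.

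Section 2 contains the notation and the auxiliary lemmas. The convergence theorems are proved in Section 3. In Section 4 we apply them to particular groups and show that the orders are optimal.

## 2. Preliminaries

Let $\mathscr N=V_1\oplus\dots\oplus V_s$ be a finite dimensional stratified real Lie algebra of step $s\ge2$. Thus $[V_1,V_j]=V_{j+1}$, $V_s\ne0$ and $V_{s+1}=0$. Every two-step nilpotent Lie algebra is of this form, with $V_2=[\mathscr N,\mathscr N]$. We identify the simply connected group $N$ with $\mathscr N$ through $\exp$, so that the identity is $0$ and $x^{-1}=-x$. The $V_j$-component of $x$ is written $x_j$. For $s=2$ we write $x=(z,t)$, and
$$(z,t)(z',t')=\bigl(z+z',\,t+t'+\tfrac12[z,z']\bigr).$$

The dilation $\delta_\varepsilon$ multiplies $V_j$ by $\varepsilon^j$. The *degree* of a monomial is computed by giving degree $j$ to the linear coordinates on $V_j$. We say *ordinary degree* for the usual notion.

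Fix a norm on $\mathscr N$. A Lipschitz curve $\gamma$ is horizontal, with control $u$, if $\gamma'=\mathrm dL_\gamma u$ and $u$ takes values in $V_1$. Let $E(u)$ be the endpoint of this curve when it starts at $0$. The Carnot–Carathéodory distance is
$$d(x,y)=\inf\{\|u\|_{L^1}:\ xE(u)=y\},$$
and $B(x,r)$ denotes its open ball. Near $0$ one has $C^{-1}\|y\|\le d(0,y)\le C\|y\|^{1/s}$.

Let $f$ be a $C^1$ mapping from an open subset of $N$ to $\mathscr N=N$. Denote by $Df(x)$ the differential at $y=0$ of $y\mapsto f(x)^{-1}f(xy)$. We call $f$ a *contact mapping* if $Df(x)V_1\subset V_1$ for all $x$, and we then put $M_x=Df(x)|_{V_1}$. Such a mapping sends a horizontal curve $\gamma$ with control $u$ to one with control $M_\gamma u$.

**Lemma 2.1.** *Let $f$ be a $C^1$ contact mapping. Then $M_x$ extends to a unique homomorphism $P_x$ of $\mathscr N$, which preserves each $V_j$, and*
$$\lim_{\varepsilon\downarrow0}\delta_{1/\varepsilon}\bigl(f(x)^{-1}f(x\,\delta_\varepsilon y)\bigr)=P_xy. \tag{2.1}$$
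*If $f$ is $C^\infty$, then $Df(x)V_j\subset V_1\oplus\dots\oplus V_j$, and $P_x$ is the block diagonal part of $Df(x)$.*

*Proof.* The first assertion is the Pansu differentiability of $C^1$ contact mappings; see [8] or [9, Theorem 1.1]. If $f$ is smooth, then (2.1) and Taylor's formula show that the $j$-th component of $f(x)^{-1}f(xy)-P_xy$ contains only monomials in $y$ of degree greater than $j$. Taking linear terms gives the second assertion. □

Since $V_1$ generates $\mathscr N$, the map $P_x$ depends polynomially on $M_x$, and it is invertible when $M_x$ is. Also $P_xE(u)=E(M_xu)$.

We use R-orders of convergence, as in [10, Chapter 9].

**Definition 2.1.** Let $\lambda>1$ and $x^{(k)}\to x^*$, and put $R_\lambda=\limsup_k\|x^{*-1}x^{(k)}\|^{1/\lambda^k}$. The sequence has *order at least* $\lambda$ if $R_\lambda<1$. It has *order exactly* $\lambda$ if $0<R_\lambda<1$.

In the second case $R_{\lambda'}=1$ for every $\lambda'>\lambda$. Both notions are unchanged if the error is measured by $d$.

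Let $\Delta$ be the closed unit polydisc of $\mathbb C^n$. The next lemma is a standard estimate of potential theory.

**Lemma 2.2.** *There is a constant $C_n$ such that, if $g$ is holomorphic near $\Delta$, $|g|\le1$ on $\Delta$ and $\zeta\in\frac12\Delta$, then*
$$\int_{[-1/2,1/2]^n}\log\frac1{|g(x)|}\,\mathrm dx\le C_n\log\frac1{|g(\zeta)|}.$$

*Proof.* By treating one variable at a time, we may assume that $n=1$ and $g(\zeta)\neq0$. Factoring out a finite Blaschke product writes $\log(1/|g|)$ as the sum of a non-negative harmonic function and of functions $G_b(x)=\log|(1-\bar bx)/(x-b)|$, $|b|<1$. It suffices to prove the inequality for each summand. For the harmonic function, and for $G_b$ with $|b|\ge3/4$, use Harnack's inequality in the disc of radius $3/4$. For $|b|<3/4$, the integral of $G_b$ is bounded above, and $G_b(\zeta)$ is bounded below, by positive absolute constants. □

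We also need the Bernstein–Walsh inequality on algebraic sets, due to Sadullaev [14]. Let $X\subset\mathbb C^n$ be an irreducible algebraic set. Let $K,K'\subset X$ be compact, and suppose that $K'$ contains a non-empty open subset of the regular part of $X$. Then there is $B\ge1$ such that
$$\max_K|g|\le B^{l}\max_{K'}|g| \tag{2.2}$$
for every polynomial $g$ of ordinary degree at most $l$.

Given positive *weights* $w_1,\dots,w_n$ for the coordinates of $\mathbb R^n$, the weight of a monomial $x^\alpha$ is $\sum\alpha_iw_i$. We call a polynomial mapping *nilpotent* if one of its iterates vanishes identically.

**Lemma 2.3.** *Let $\lambda>1$, and let $T:(\mathbb R^n,0)\to(\mathbb R^n,0)$ be a $C^\infty$ germ. Suppose that every monomial in the Taylor series of its $i$-th coordinate has weight at least $\lambda w_i$. Let $S$, the leading part of $T$, consist of the terms for which equality holds.*

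1. *Every orbit of $T$ starting near $0$ converges to $0$ with order at least $\lambda$.*
2. *If $S$ is nilpotent, the same holds with some $\lambda'>\lambda$.*
3. *If $T$ is real analytic and $S$ is not nilpotent, then the orbit of almost every point near $0$ has order exactly $\lambda$.*

*Proof.* (1) Put $|x|_w=\max_i|x_i|^{1/w_i}$. Taylor's formula of sufficiently high order gives $|Tx|_w\le C|x|_w^\lambda$ near $0$. Hence, with $C'=C^{1/(\lambda-1)}$,
$$C'|T^kx|_w\le(C'|x|_w)^{\lambda^k}.$$

(2) By induction, the monomials of the $i$-th coordinate of $T^k$ have weight at least $\lambda^kw_i$, and the terms of exactly this weight form $S^k$. Suppose that $S^m=0$. Only finitely many monomials have weight below a given bound. So there is $\lambda'>\lambda$ such that (1) applies to $T^m$ with $(\lambda')^m$ in place of $\lambda$. Since $|T^kx|_w$ is non-increasing in $k$ for small $x$, the whole orbit has order at least $\lambda'$.

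(3) We use the maximum norm, and $C_1,C_2,\dots$ denote constants independent of $k$. The ordinary degree of $S^k$ is at most $C_1\lambda^k$. The Zariski closures of the sets $S^k(\mathbb C^n)$ are irreducible and decreasing, so they equal a fixed $X$ for all $k\ge m$. The mapping $S^{m+1}:\mathbb C^n\to X$ is dominant. Hence $S^{m+1}(\Delta)$ contains a non-empty open subset of the regular part of $X$.

Put $a_k=\max_\Delta\|S^k\|>0$. Apply (2.2) to the coordinates of $S^k$, with $K=S^m(\Delta)$ and $K'=S^{m+1}(\Delta)$. We obtain $a_{k+m}\le B^{C_1\lambda^k}a_{k+m+1}$, and therefore $a_k\ge e^{-C_2\lambda^k}$. Each coordinate of $S^k$ has at most $(1+C_1\lambda^k)^n$ terms. So some coefficient of $S^k$ has modulus at least $e^{-C_3\lambda^k}$. It is also a Taylor coefficient of $T^k$, of ordinary degree at most $C_1\lambda^k$.

The estimate in (1) holds for complex $x$ too. Choose $r\in(0,1)$ such that all $T^k$ are holomorphic near $2r\Delta$ and bounded there by $1$. By Cauchy's inequality, some coordinate of $T^k$ has modulus at least $e^{-C_4\lambda^k}$ at some point of $r\Delta$. Lemma 2.2 now gives
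$$\int_{[-r,r]^n}\lambda^{-k}\log\frac1{\|T^kx\|}\,\mathrm dx\le C_5 .$$
By Fatou's lemma, the lower limit of the integrand is finite almost everywhere. This means that $R_\lambda>0$ almost everywhere. □

## 3. The Pansu–Newton Method and Its Convergence Orders

Throughout this section, $f$ is a contact mapping and $x^*$ is a *regular zero*, that is, $f(x^*)=0$ and $M_{x^*}$ is invertible. The method is
$$x^{(k+1)}=T(x^{(k)}),\qquad T(x)=x\exp\bigl(-P_x^{-1}f(x)\bigr). \tag{3.1}$$

**Remark 3.1.** Since $v\cdot(\varepsilon v)=(1+\varepsilon)v$, one has $\mathrm df_x^{-1}f(x)=Df(x)^{-1}f(x)$. Thus, for smooth $f$, (3.1) is obtained from the method of [2, 6] by keeping only the diagonal blocks of $Df(x)$.

Replacing $f$ by $x\mapsto P_{x^*}^{-1}f(x^*x)$ conjugates $T$ by a left translation. In all proofs we therefore assume that $f$ is *normalized*: $x^*=0$ and $P_0=I$.

We begin with the Lipschitz case. The constants below depend neither on the group nor on the norm.

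**Theorem 3.1.** *Let $s=2$, $L>0$ and $0<r\le1/(9L)$. Let $f$ be a $C^1$ contact mapping on $B(x^*,r)$, with regular zero $x^*$, such that*
$$\|M_{x^*}^{-1}(M_x-M_y)\|\le L\,d(x,y),\qquad x,y\in B(x^*,r). \tag{3.2}$$
*Then, for every $x^{(0)}\in B(x^*,r)$, the sequence (3.1) is well defined and*
$$9L\,d(x^{(k+1)},x^*)\le\bigl(9L\,d(x^{(k)},x^*)\bigr)^{3/2}.$$
*In particular, it converges to $x^*$ with order at least $3/2$.*

*Proof.* Let $d(0,x)<\ell<r$. Choose a horizontal curve $\gamma:[0,\ell]\to N$ from $0$ to $x$ whose control satisfies $\|u\|\le1$. It stays in $B(0,r)$. By (3.2), $M_x$ is invertible and $\|M_x^{-1}\|\le9/8$.

Put $v=M_x^{-1}M_\gamma u$. Then $P_x^{-1}f(x)=E(v)$, so $T(x)=E(u)E(v)^{-1}$. Let $w=u-v$, $m=(u+v)/2$ and $\theta=\frac34\sqrt{L\ell}<1$. Since $\|w(\sigma)\|\le\frac98L(\ell-\sigma)$, we have
$$\|w\|_{L^1}\le\theta^2\ell,\qquad \|m\|_{L^1}\le\ell+\tfrac12\theta^2\ell .$$

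In step two, $E(u)=(\int u,\ \beta(u,u))$, where $\beta$ is the symmetric bilinear map with $\beta(u,u)=\frac12\iint_{\sigma<\tau}[u(\sigma),u(\tau)]$. Hence
$$\Phi(m,w):=E(m+\tfrac w2)E(m-\tfrac w2)^{-1}=\Bigl(\textstyle\int w,\ 2\beta(m,w)-\frac12[\int w,\int m]\Bigr).$$
The second component is bilinear in $(m,w)$, so it is unchanged when $(m,w)$ is replaced by $(\theta m,w/\theta)$. Therefore
$$T(x)=\Phi(m,w)=\Phi(\theta m,w/\theta)\cdot\Bigl((1-\theta^{-1})\textstyle\int w,\ 0\Bigr).$$
By the triangle inequality,
$$d(0,T(x))\le2\theta\|m\|_{L^1}+(2\theta^{-1}-1)\|w\|_{L^1}\le(4\theta+\theta^3-\theta^2)\ell\le3\sqrt L\,\ell^{3/2}.$$
Letting $\ell\downarrow d(0,x)$ gives the stated inequality. It also shows that $T(x)\in B(0,r)$, so the argument can be repeated. □

For the rest of this section $f$ is $C^\infty$. Define linear maps $A:V_j\to V_{j-1}$, $2\le j\le s$, by
$$Ay=\bigl(P_{x^*}^{-1}Df(x^*)y\bigr)_{j-1}.$$
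They form the first off-diagonal of the matrix whose off-diagonal blocks (3.1) discards. Put
$$p=\Bigl\lfloor\frac{s+1}2\Bigr\rfloor,\qquad q=\Bigl\lceil\frac{s+1}2\Bigr\rceil,\qquad c=\begin{cases}1,&s\text{ even},\\ 1/2,&s\text{ odd}.\end{cases}$$
Then $p+q=s+1$, $p<s$ and $2\le q\le s$. When $s=2$, let $Q(z)$ be the quadratic Taylor term of $z\mapsto f_1(z,0)$, for the normalized $f$.

**Lemma 3.1.** *Let $f$ be smooth and normalized. The Taylor series of $T$ at $0$ has the following properties.*

1. *$T_j$ contains only monomials of degree at least $j+1$.*
2. *For $j<s$, the terms of $T_j$ consisting of a single coordinate of $V_{j+1}$ add up to $-Ax_{j+1}$.*
3. *The terms of $T_s$ consisting of one coordinate of $V_p$ times one coordinate of $V_q$ add up to $-c[x_p,Ax_q]$.*
4. *If $s=2$, the part of $T_1$ of degree two is $-At+Q(z)$.*

*Proof.* Put
$$R(x,y)=y^{-1}\cdot P_x^{-1}\bigl(f(x)^{-1}f(xy)\bigr).$$
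This mapping is smooth near $(0,0)$, and $T(x)=R(x,-x)$. By (2.1), $\delta_{1/\varepsilon}R(x,\delta_\varepsilon y)\to0$. So for every $x$, the series of $R_j(x,\cdot)$ contains only monomials of degree at least $j+1$. This proves (1).

It also shows that the part of $T_j$ of degree $j+1$ is $\eta_j(-x)$, where $\eta_j(y)$ is the part of degree $j+1$ of $R_j(0,y)=(y^{-1}f(y))_j$. The linear part of $y^{-1}f(y)$ is $Df(0)y-y$. Hence
$$\eta_j(y)=Ay,\qquad y\in V_{j+1}, \tag{3.3}$$
which gives (2). For $s=2$ we have $R_1(0,(z,t))=f_1(z,t)-z$, which gives (4).

To prove (3), consider the contact mappings
$$f^\varepsilon(y)=\delta_{1/\varepsilon}f(\delta_\varepsilon y)=y\cdot\bigl(\varepsilon\eta(y)+O(\varepsilon^2)\bigr),\qquad \eta=\textstyle\sum_j\eta_j .$$
The expansion holds in $C^1$ on compact sets. Regarding $Y\in\mathscr N$ also as a left invariant vector field, we obtain
$$Df^\varepsilon(y)Y=Y+\varepsilon\bigl((Y\eta)(y)+[Y,\eta(y)]\bigr)+O(\varepsilon^2).$$
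Let $Y\in V_p$. By Lemma 2.1 and $p<s$, the $V_s$-component of the left side vanishes. Thus
$$Y\eta_s+[Y,\eta_{q-1}]=0 .$$
At a point $y\in V_q$ we have $[y,Y]=0$, so there $Y$ acts as the ordinary derivative $\partial_Y$. By (3.3),
$$\partial_Y\eta_s(y)=-[Y,Ay],\qquad Y\in V_p,\ y\in V_q .$$
If $p<q$, this identifies the required bilinear term of $\eta_s$. If $p=q$, then $\eta_s|_{V_p}$ is quadratic, and taking $Y=y$ gives $\eta_s(y)=-\frac12[y,Ay]$. In both cases the term is unchanged by $x\mapsto-x$. □

Let $\lambda_s>1$ be the root of $\lambda^{-p}+\lambda^{-q}=1$, and define
$$S_A(x)=\bigl(-Ax_2,\ \dots,\ -Ax_s,\ -c[x_p,Ax_q]\bigr). \tag{3.4}$$

**Theorem 3.2.** *Let $x^*$ be a regular zero of a $C^\infty$ contact mapping $f$ of a stratified group of step $s\ge2$.*

1. *For every $x^{(0)}$ near $x^*$, the sequence (3.1) converges to $x^*$ with order at least $\lambda_s$.*
2. *If $S_A$ is nilpotent, the same holds with some $\lambda'>\lambda_s$.*
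3. *If $f$ is analytic and $S_A$ is not nilpotent, the order is exactly $\lambda_s$ for almost every $x^{(0)}$ near $x^*$.*

*Proof.* Write $\lambda=\lambda_s$, and give weight $\lambda^j$ to the coordinates of $V_j$. Let $i,l\ge1$ be integers with $i+l\le s+1$. By monotonicity and strict convexity,
$$\lambda^{-i}+\lambda^{-l}\ge\lambda^{-i}+\lambda^{-(s+1-i)}\ge\lambda^{-p}+\lambda^{-q}=1 .$$
Therefore
$$\lambda^i+\lambda^l\ge\lambda^{i+l},\quad\text{with equality if and only if }\{i,l\}=\{p,q\}. \tag{3.5}$$

Consider a monomial of $T_j$ whose factors belong to the layers $i_1,\dots,i_m$. By Lemma 3.1(1), $i_1+\dots+i_m\ge j+1$. If this inequality is strict, lower the indices one unit at a time, deleting an index when it reaches $0$, until their sum is $j+1$. This strictly lowers $\lambda^{i_1}+\dots+\lambda^{i_m}$. Then merge the indices two at a time, using (3.5). If there are at least three indices, the first merging is strict.

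It follows that the monomial has weight at least $\lambda^{j+1}$. Equality holds in just two cases: $m=1$ and $i_1=j+1$; or $j=s$, $m=2$ and $\{i_1,i_2\}=\{p,q\}$. By Lemma 3.1(2) and (3), the leading part of $T$ is $S_A$. Lemma 2.3 completes the proof. □

**Remark 3.2.** We have $\lambda_2=(1+\sqrt5)/2$ and $\lambda_3=\sqrt2$, while $\lambda_4\approx1.3247$ is the real root of $\lambda^3=\lambda+1$. Since $(1+1/s)^{s+1}<4$, the inequality of arithmetic and geometric means gives $\lambda_s>1+1/s>2^{1/s}$. So Theorem 3.2 improves both bounds mentioned in the introduction, in every step.

For $s=2$, an orbit of $S_A$ satisfies $t^{(k+1)}=[At^{(k-1)},At^{(k)}]$. This is the recursion of the secant method, with a Lie bracket in place of the product. If $A$ has rank at most two, the recursion reaches $0$ after finitely many steps. The next theorem determines what happens then. Recall that $\mu_1$ and $\mu_2$ are the positive roots of $\lambda^3=\lambda^2+2$ and $\lambda^5=\lambda^4+\lambda^2+2$.

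**Theorem 3.3.** *Let $s=2$, let $x^*$ be a regular zero of a $C^\infty$ contact mapping $f$, and let $U=A(V_2)\subset V_1$. For initial points near $x^*$, the following assertions hold.*

1. *If $U=0$, the convergence is quadratic.*
2. *If $U=\mathbb Ra\neq0$, the order is at least $\mu_1$. If moreover $f$ is analytic and $A[a,Q(a)]\ne0$, it is exactly $\mu_1$ for almost every initial point.*
3. *If $\dim U=2$, the order is at least $\mu_2$. If moreover $f$ is analytic, $A[U,U]=\mathbb Ra\ne0$ and $A[a,Q(a)]\notin\mathbb Ra$, it is exactly $\mu_2$ for almost every initial point.*

*Proof.* If $A=0$, then $T$ has no linear terms by Lemma 3.1. This proves (1). In general, write
$$T_1=-At+Q(z)+\rho_1,\qquad T_2=[At,z]+\rho_2 .$$
By Lemma 3.1, $\rho_1$ and $\rho_2$ have no linear terms. A monomial of $\rho_1$ with two factors has at least one factor from $V_2$. A monomial of $\rho_2$ with two factors has both factors from $V_2$. All weights chosen below are at least $1$ on $V_1$ and at least $3/2$ on $V_2$. Consequently,
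$$\text{the monomials of }\rho_1\text{ have weight}>2,\qquad\text{those of }\rho_2\text{ have weight}\ge3. \tag{3.6}$$
Let $K=\ker A\subset V_2$, and choose a complement $U'$ of $U$ in $V_1$. Projections onto summands are denoted by $\pi$.

*Case 1: $A\ne0$ and $[U,U]\subset K$.* This includes the case $\dim U=1$. Choose a complement $K'$ of $K$ in $V_2$. Write $z=\zeta+y\in U\oplus U'$ and $t=t'+t^\circ\in K'\oplus K$. Put $\lambda=\mu_1$, and give $\zeta,y,t',t^\circ$ the respective weights
$$1,\qquad 2/\lambda,\qquad\lambda,\qquad1+1/\lambda .$$
We have $\lambda<2$ and $\lambda+1<\lambda+2/\lambda=\lambda^2<3$. Also $[At',\zeta]\in K$. By (3.6), Lemma 2.3 applies, with leading part
$$(\zeta,y,t',t^\circ)\mapsto\bigl(-At',\ \pi_{U'}Q(\zeta),\ \pi_{K'}[At',y],\ [At',\zeta]\bigr).$$
So the order is at least $\mu_1$, which exceeds $\mu_2$.

Suppose that $U=\mathbb Ra$. Write $\zeta=\xi a$ and $At'=\tau a$, and define the linear form $h$ on $V_1$ by $A[a,y]=h(y)a$. Put $\kappa=h(Q(a))$. Since $h(a)=0$, the leading part acts by
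$$(\xi,\ h(y),\ \tau)\mapsto(-\tau,\ \kappa\xi^2,\ \tau h(y)).$$
If $\kappa\ne0$, the set where $\xi\,h(y)\,\tau\ne0$ is non-empty and invariant. Then the leading part is not nilpotent, and (2) follows from Lemma 2.3(3).

*Case 2: $\dim U=2$ and $[U,U]\not\subset K$.* Let $e_2$ span the line $[U,U]$, and put $a_2=Ae_2\neq0$. Choose $a_1=Ae_1\in U$ with $[a_1,a_2]=e_2$. Write
$$z=\xi_1a_1+\xi_2a_2+y,\qquad t=\tau_1e_1+\tau_2e_2+t^\circ,\qquad y\in U',\ t^\circ\in K .$$
Put $\lambda=\mu_2$ and $b=1+2/\lambda^2$. Give $\xi_1,\xi_2,y,\tau_1,\tau_2,t^\circ$ the respective weights
$$b/\lambda,\qquad1,\qquad2/\lambda,\qquad b,\qquad\lambda,\qquad b .$$
The equation for $\mu_2$ says that $\lambda+b/\lambda=\lambda^2$. From $1.64<\lambda<1.65$ we get $1.73<b<1.75$. Hence
$$\lambda<b<2,\qquad\lambda^2<b+1,\qquad\lambda^2<\lambda b=\lambda+2/\lambda<3 .$$
The four terms of
$$[At,z]=\tau_1\xi_2e_2-\tau_2\xi_1e_2+\tau_1[a_1,y]+\tau_2[a_2,y]$$
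have weights $b+1$, $\lambda^2$, $b+2/\lambda$ and $\lambda b$, in this order.

Let $h(y)$ be the $e_1$-coordinate of $[a_2,y]$. By (3.6) and the inequalities above, Lemma 2.3 applies, with leading part
$$\xi_1\mapsto-\tau_1,\qquad\xi_2\mapsto-\tau_2,\qquad y\mapsto\xi_2^2\,\pi_{U'}Q(a_2),$$
$$\tau_1\mapsto\tau_2h(y),\qquad\tau_2\mapsto-\tau_2\xi_1,\qquad t^\circ\mapsto\tau_2\,\pi_K[a_2,y].$$
So the order is at least $\mu_2$.

Since $h$ vanishes on $U$, the new value of $h(y)$ is $\kappa\xi_2^2$, where $\kappa=h(Q(a_2))$. The last hypothesis in (3) says that $\kappa\ne0$. In that case the set where $\xi_1\xi_2\tau_1\tau_2h(y)\ne0$ is non-empty and invariant, and Lemma 2.3(3) completes the proof. □

## 4. Applications

We now apply these results to particular groups, and show that none of the orders can be raised.

### 4.1. The Lipschitz condition

Let $H^n$ be the Heisenberg group. Here $V_1=\mathbb R^n\times\mathbb R^n$, $V_2=\mathbb R$ and $[(\xi,v),(\xi',v')]=\xi\cdot v'-\xi'\cdot v$.

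**Proposition 4.1.** *There is a $C^1$ contact mapping of $H^1$, with regular zero $0$, which satisfies (3.2) on the whole group for some $L$, and for which (3.1) has order exactly $3/2$ from initial points arbitrarily close to $0$.*

*Proof.* Let $o$ be the point $(z,t)=(0,1)$. The mappings $y\mapsto o\cdot\delta_{e^\tau}(o^{-1}y)$ form a contact flow. Contact vector fields on $H^1$ correspond to arbitrary smooth generating functions (see [15]), so they can be cut off. We obtain a smooth contact flow $\psi_\tau$, supported in a compact subset of $\{1/2<t<2\}$, which fixes $o$ and has Pansu differential $\delta_{e^\tau}$ there.

Define
$$r_0=\tfrac14,\qquad r_{k+1}=\frac{r_k^{3/2}}{k+2},\qquad1-e^{-2\tau_k}=\frac{r_k}{(k+2)^2}.$$
Then $\sum_k\tau_k/r_k<\infty$. The contact mappings $g_k=\delta_{r_k}\psi_{\tau_k}\delta_{1/r_k}$ have disjoint supports, because $r_{k+1}\le r_k/4$.

Since $\psi_\tau-\mathrm{id}=O(\tau)$ in $C^2$, the $C^1$ norm of $g_k-\mathrm{id}$ is $O(\tau_k/r_k)$. The horizontal differential of $g_k$ at $x$ is that of $\psi_{\tau_k}$ at $\delta_{1/r_k}x$. So its Lipschitz constant for $d$ is also $O(\tau_k/r_k)$. Hence
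$$f=\mathrm{id}+\sum_k(g_k-\mathrm{id})$$
is a normalized $C^1$ contact mapping which satisfies (3.2).

The point $(0,r_k^2)$ is fixed by $f$, and the Pansu differential there is $\delta_{e^{\tau_k}}$. Therefore
$$T(0,r_k^2)=\bigl(0,(1-e^{-2\tau_k})r_k^2\bigr)=(0,r_{k+1}^2).$$
Finally, $(2/3)^k\log(1/r_k)$ increases to a finite positive limit. Thus this orbit, started at any of its points, has order exactly $3/2$. □

### 4.2. Triangular matrix groups

The action of a semisimple group on its flag manifold is a well-known source of contact mappings; see [16]. We use it over the quaternions $\mathbb H$.

**Proposition 4.2.** *For every $s\ge2$, the group of lower unitriangular quaternionic matrices of size $s+1$ has an analytic contact mapping, defined near a regular zero, for which $S_A$ is not nilpotent. The same is true of the seven-dimensional quaternionic Heisenberg group.*

*Proof.* Number the rows and columns from $0$ to $s$, and let $E_{ij}$ be the matrix units. The layer $V_j$ is the $j$-th subdiagonal. Put $J=\sum_iE_{i,i+1}$ and $g=\exp J$. For a unitriangular $x$ near the identity matrix, Gaussian elimination gives a unique analytic factorization
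$$gx=f(x)\,b(x),$$
with $f(x)$ lower unitriangular and $b(x)$ upper triangular.

Differentiating shows that $Df(x)Y$ is the strictly lower triangular part of $b(x)Yb(x)^{-1}$. So $f$ is contact. It fixes the identity, where $b=g$. Hence $f$ is normalized, and $AY=[J,Y]$ for $Y\in V_j$, $j\ge2$.

For $0\le m<s$, put
$$F_m=A^mE_{s0}=\sum_{i=0}^m(-1)^i\binom miE_{s-m+i,\,i}\in V_{s-m}.$$
These matrices are real, and $F_mF_{s-m}=(-1)^mF_0$ for $0<m<s$. Given quaternions $h_k$, define $y^{(k)}\in\mathscr N$ by
$$y_j^{(k)}=(-1)^{s-j}h_{k+j}F_{s-j}.$$
Substitution in (3.4) shows that $S_A(y^{(k)})=y^{(k+1)}$, provided that
$$h_{k+s+1}=(-1)^pc\,\bigl(h_{k+p}h_{k+q}-(-1)^sh_{k+q}h_{k+p}\bigr). \tag{4.1}$$
It suffices to find a nowhere vanishing solution of (4.1). If $s$ is odd, take $h_k=(-1)^p$ for all $k$.

If $s$ is even, identify $\operatorname{Im}\mathbb H$ with $\mathbb R^3$, put $\theta=2\pi/(s+1)$, and let
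$$v_k=\bigl(\cos k\theta,\ \sin k\theta,\ \sqrt{\cos(\theta/2)}\bigr).$$
Since $p\theta=\pi-\theta/2$ and $q\theta=\pi+\theta/2$, the vector $v_k=v_{k+s+1}$ is orthogonal to both $v_{k+p}$ and $v_{k+q}$. These two vectors are linearly independent. Therefore
$$v_{k+p}v_{k+q}-v_{k+q}v_{k+p}=2\,v_{k+p}\times v_{k+q}=\alpha\,v_{k+s+1},\qquad \alpha\ne0 .$$
By rotational symmetry, $\alpha$ does not depend on $k$. So $h_k=(-1)^pv_k/\alpha$ solves (4.1).

Now let $s=2$ and $W=E_{02}-E_{11}+E_{20}$. The automorphism $x\mapsto W(\bar x^{\mathsf T})^{-1}W$ of $GL_3(\mathbb H)$ fixes $g$ and preserves both triangular subgroups. By uniqueness of the factorization, it commutes with $f$. Hence $f$ restricts to a contact mapping of the fixed subgroup. This subgroup is the quaternionic Heisenberg group, with layers
$$\{aE_{10}+\bar aE_{21}:a\in\mathbb H\}\quad\text{and}\quad(\operatorname{Im}\mathbb H)E_{20}.$$
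Since the $h_k$ are imaginary, its Lie algebra contains the orbit $y^{(k)}$. □

Combining this proposition with Theorem 3.2, we obtain the following.

**Corollary 4.1.** *Let $s\ge2$. Then $\lambda_s$ is the largest order guaranteed for (3.1) near all regular zeros of all $C^\infty$ contact mappings of stratified groups of step $s$. For a suitable analytic mapping, it is the exact order from almost every nearby initial point.*

### 4.3. Two-step groups

**Corollary 4.2.** *Let $\nu\ge1$. The largest order guaranteed for (3.1) near all regular zeros of all $C^\infty$ contact mappings of two-step groups with $\dim[\mathscr N,\mathscr N]=\nu$ is*
$$\mu_1\ \text{ if }\nu=1,\qquad\mu_2\ \text{ if }\nu=2,\qquad\frac{1+\sqrt5}2\ \text{ if }\nu\ge3 .$$
*In each case it is the exact order, from almost every nearby initial point, for a suitable analytic mapping. For $\nu=1$ such a mapping exists on every Heisenberg group $H^n$.*

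*Proof.* We have $\dim U\le\nu$ and $2>\mu_1>\mu_2>\lambda_2$. So the lower bounds follow from Theorems 3.2 and 3.3. It remains to give the examples.

*The case $\nu=1$.* On $H^n$, put $u=\frac12\xi\cdot v-t$. The horizontal distribution is the kernel of $\mathrm du-v\cdot\mathrm d\xi$. Let $w=(v_1+\xi_1^2)/(1-v_1)$, and define $f$ near $0$ by
$$\xi_1\mapsto\xi_1-u,\qquad u\mapsto u+\tfrac13\xi_1^3,\qquad v_1\mapsto w,$$
$$\xi_i\mapsto\xi_i,\qquad v_i\mapsto(1+w)v_i\qquad(i\ge2).$$
This mapping multiplies the contact form by $1+w$, and it is normalized.

Let $a$ and $a'$ be the unit vectors of the $\xi_1$-axis and the $v_1$-axis. Then $At=ta$ and $Q(a)=a'$. Thus $A[a,Q(a)]=a\ne0$, and Theorem 3.3(2) applies.

*The case $\nu=2$.* Let $V_1=\mathbb R\times\mathbb R^2$ and $V_2=\mathbb R^2$, with $[(\xi,v),(\xi',v')]=\xi v'-\xi'v$. Put $u=\frac12\xi v-t\in\mathbb R^2$. The horizontal distribution is given by $\mathrm du=v\,\mathrm d\xi$. It is preserved by the mapping $f$ which sends $(\xi,u_1,u_2,v_1,v_2)$ to
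$$\Bigl(\xi-u_2,\ \ u_1+\tfrac13\xi^3,\ \ u_2+\xi u_1,\ \ \frac{v_1+\xi^2}{1-v_2},\ \ \frac{v_2+u_1+\xi v_1}{1-v_2}\Bigr).$$
This mapping is normalized, and $At=(t_2;0,-t_1)$ in the coordinates $(\xi;v_1,v_2)$ of $V_1$.

For the standard basis $e_1,e_2$ of $V_2$, put $a_1=Ae_1=(0;0,-1)$ and $a_2=Ae_2=(1;0,0)$. Then
$$[a_1,a_2]=e_2,\qquad Q(a_2)=(0;1,0),\qquad[a_2,Q(a_2)]=e_1 .$$
So $A[U,U]=\mathbb Ra_2$ and $A[a_2,Q(a_2)]=a_1\notin\mathbb Ra_2$. Theorem 3.3(3) applies.

*The case $\nu\ge3$.* Take the product of the quaternionic Heisenberg group with $\nu-3$ copies of $H^1$. Use the mapping of Proposition 4.2 on the first factor and the identity on the others. Then $S_A$ is not nilpotent, and Theorem 3.2(3) applies. □
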